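# Learning Nash Equilibria Under Weak Reachability: A Short Proof Without Coupled Drift Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ouhamma and Kamgarpour (2024) bounded the Nash gap of a payoff-based, single-timescale algorithm for zero-sum Markov games, assuming that one policy pair induces an irreducible and aperiodic chain. We give a short, self-contained proof of their bound, with a constant in its exploration margin corrected. We bound the q-functions, the policies and the values one after another, instead of solving coupled drift inequalities. One hitting-time function, common to all policies, replaces the mixing and sensitivity analysis. The argument gives a sharper bound that does not need aperiodicity. It also lowers the sample complexity exponent from $24r_b+28$ to $8r_b+10$, where $r_b$ is the first positive power of the reference chain.

## 1. Introduction

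In a zero-sum Markov game, two players with opposite rewards jointly control a Markov chain. Shapley (1953) showed that value iteration solves the discounted game when the model is known. In payoff-based learning, each player must reach an equilibrium while observing only the state, its own action and its own reward.

Chen et al. (2023) combined value iteration with smoothed best responses and temporal-difference (TD) learning. Ouhamma and Kamgarpour (2024), cited below as [OK], replaced softmax smoothing by Tsallis smoothing, which keeps action probabilities polynomially large. Their main theorem bounds the Nash gap of the resulting algorithm, `TBRVI`, under weak reachability. Two difficulties account for most of its proof.

**Coupling challenge.** In [OK], the drift inequalities for the q-functions, the policies and the values depend on one another, and are solved by repeated substitution. The policy inequality also needs strong convexity and smoothness estimates for a regularized Nash gap. This framework comes from Chen et al. (2023) and is retained in the extended version of that work (Chen et al., 2024).

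**Sampling challenge.** The policies change at every step, so the states form a time-inhomogeneous chain. To handle it, [OK] import a uniform mixing bound, a sensitivity bound for stationary distributions and a conditioning lemma. Recent analyses of Q-learning use Poisson equations instead (Nanda and Chen, 2025; Singh et al., 2026). They still estimate how the solution varies with the policy.

This leads to the following question:

*Can the guarantee for `TBRVI` be proved with no coupled inequalities and no comparison between the chains of nearby policies?*

**Contributions.** We answer it positively, using three observations.

- The TD samples are conditionally unbiased, so the chain matters only through how often it visits each state. One function certifies the visit rate for all policies at once (Lemma A.2).
- The q-error can be bounded without knowing that the policies converge (Lemma B.3). The price is a lag term smaller than the regularization bias.
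- The policy drift follows by evaluating a maximum at its maximizer, with no Taylor expansion (Lemma B.2).

## 2. Preliminaries

**Notations.** The opponent of player $i\in\{1,2\}$ is $-i$. We write $A=\max_i|\mathcal A^i|$ and $M=1/(1-\gamma)$.

### 2.1. Setting

The game has a finite state space $\mathcal S$, finite action spaces $\mathcal A^i$, a kernel $P$ and a discount factor $\gamma\in(0,1)$. The rewards $\mathcal R^1,\mathcal R^2$ lie in $[-1,1]$ and sum to zero. A stationary policy pair $\pi$ has transition matrix $P_\pi$ and discounted values $v^1_\pi=-v^2_\pi$. For a fixed initial state $s_{\rm in}$, its Nash gap is

$$\mathrm{NG}(\pi)=\sum_i\Big(\max_{\tilde\pi^i}v^i_{(\tilde\pi^i,\pi^{-i})}(s_{\rm in})-v^i_\pi(s_{\rm in})\Big)=\sum_i\max_{\tilde\pi^i}v^i_{(\tilde\pi^i,\pi^{-i})}(s_{\rm in})\le 2M. \tag{1}$$

For $v\in\mathbb R^{\mathcal S}$, let $\mathcal T^i(v)(s)$ be the matrix with entries $\mathcal R^i(s,a^i,a^{-i})+\gamma\sum_{s'}P(s'|s,a^1,a^2)v(s')$. Since the rewards cancel, all mixed actions $w^1,w^2$ satisfy

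$$\Big|\sum_i (w^i)^\top\mathcal T^i(v^i)(s)\,w^{-i}\Big|\le\gamma\|v^1+v^2\|_\infty. \tag{2}$$

The proof of the Nash gap bound uses two classical results.

- **Shapley's theorem** (Shapley, 1953). There are $v^1_*=-v^2_*$ with $\|v^i_*\|_\infty\le M$ and $v^i_*(s)=\max_w\min_{w'}w^\top\mathcal T^i(v^i_*)(s)w'$, where $w,w'$ range over mixed actions.
- **Kac's formula** (see Levin and Peres, 2017). In a finite irreducible chain with stationary distribution $\mu$, the mean return time to $s$ is $1/\mu(s)$.

### 2.2. Weak reachability

**Assumption 2.1.** Some policy pair $\pi_b$ has an irreducible transition matrix $P_{\pi_b}$.

For $\eta>0$, put $\ell_\eta=(\sqrt A+\eta M)^{-2}$. Let $\Pi$ be the compact set of policy pairs whose action probabilities are all at least $\ell_\eta$. Each $\pi\in\Pi$ satisfies $P_\pi\ge\ell_\eta^2P_{\pi_b}$ entrywise, so $P_\pi$ is irreducible.

Let $\mu_\pi$ be its stationary distribution, and let $\tau_\pi(x,s)$ be the mean time to reach $s$ from $x$, with $\tau_\pi(s,s)=0$. Both solve nonsingular linear systems, so they are continuous on $\Pi$. Define

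$$\mu_\eta=\min_{\pi\in\Pi,\,s}\mu_\pi(s)>0,\qquad c_\eta=\ell_\eta\mu_\eta\le1,\qquad D_\eta=\max_{\pi\in\Pi,\,x,s}\tau_\pi(x,s)<\infty.$$

In [OK], $\Pi$ is defined with strict inequalities. By continuity, this changes none of the constants.

## 3. Algorithm and sample complexity

### 3.1. Algorithm

The stepsizes are $\alpha_k=\alpha/(k+h)$ and $\beta_k=\theta\alpha_k$, both in $(0,1]$. The ratio $\theta$ is called $c_{\alpha,\beta}$ in [OK]. With $w$ ranging over a player's mixed actions, let

$$\mathcal H(w)=4\sum_a\sqrt{w_a},\qquad \Phi(u)=\max_w\Big\{\langle w,u\rangle+\frac{\mathcal H(w)}\eta\Big\},$$

and let $\mathrm{Ts}(u)$ be the unique maximizer. Note that $0\le\mathcal H\le4\sqrt A$.

**Algorithm 1** (`TBRVI`, from [OK]). Set $v^i_0=0$. Each episode $t=0,\dots,T$ starts from the current state, with $q^i_{t,0}=0$ and uniform policies $\pi^i_{t,0}$. For $k=0,\dots,K-1$, each player does the following.

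1. At every state, set $\pi^i_{t,k+1}(s)=(1-\beta_k)\pi^i_{t,k}(s)+\beta_k\mathrm{Ts}(q^i_{t,k}(s))$.
2. Independently draw $a^i_k\sim\pi^i_{t,k+1}(s_k)$, and observe the reward and $s_{k+1}$.
3. Obtain $q^i_{t,k+1}$ from $q^i_{t,k}$ by adding to its $(s_k,a^i_k)$ entry the quantity
$$\alpha_k\big(\mathcal R^i(s_k,a^i_k,a^{-i}_k)+\gamma v^i_t(s_{k+1})-q^i_{t,k}(s_k,a^i_k)\big).$$

The episode ends with $v^i_{t+1}(s)=\pi^i_{t,K}(s)^\top q^i_{t,K}(s)$. The output is $\pi_{T,K}$.

### 3.2. Theoretical statement

Our bound is expressed through the sequence $\sigma_k>0$ defined by

$$\sigma_k^2=\frac{2\theta^2}{c_\eta^2}+\frac{h+20\alpha(D_\eta+1/c_\eta)}{k+h}.$$

**Theorem 3.1 (Sharper bound).** *Suppose that Assumption 2.1 holds, $\eta\ge1$, $\theta\le c_\eta$ and $\theta\alpha\ge2$. Then, for all $T\ge0$ and $K\ge1$,*

$$\mathbb E[\mathrm{NG}(\pi_{T,K})]\le4M^2\gamma^{T+1}+128\,\eta M^4\sqrt{|\mathcal S|A}\;\sigma_K+\frac{32M^2\sqrt A}{\eta}.$$

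The three terms are the value iteration error, the estimation error and the regularization bias.

To state the theorem of [OK], suppose that $P_{\pi_b}$ is also aperiodic, with geometric mixing rate $\rho_b\in(0,1)$. Their bound involves the following quantities.

- $r_b$ is the least integer such that $P_{\pi_b}^{r_b}$ is entrywise positive.
- $z_k$ is the least $z\ge1$ such that $\|P_\pi^z(x,\cdot)-\mu_\pi\|_{\rm TV}\le\beta_k$ for all $x$ and all $\pi\in\Pi$.
- $k_0=\min\{k:k\ge z_k\}$.
- $\hat L_\eta=2\log(8|\mathcal S|/\rho)/\log(1/\rho)\ge2$, where $\rho=\rho_b^{\,\ell_\eta^{2r_b}\min_s\mu_{\pi_b}(s)}$.

**Theorem 3.2 (Nash gap bound; [OK], Theorem 3.2).** *Suppose that $P_{\pi_b}$ is irreducible and aperiodic, $\theta\alpha\ge2$, and*

$$\theta\le\frac{c_\eta\ell_\eta^3(1-\gamma)^2}{6272\,\eta^3|\mathcal S|A^4}. \tag{3}$$

*Then, for all $T,K\ge1$,*

$$\mathbb E[\mathrm{NG}(\pi_{T,K})]\le\frac{4|\mathcal S|AT\eta}{(1-\gamma)^3}\Big(\frac{1+\gamma}2\Big)^{T-1}+\frac{1000\,|\mathcal S|^2A^2\hat L_\eta z_K^2\,\alpha^{1/2}}{\alpha_{k_0}\theta(1-\gamma)^5\sqrt K}+\frac{33\sqrt A}{\eta(1-\gamma)^2}.$$

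*For a fixed game and $\eta\ge1$, we have $\ell_\eta=\Theta(\eta^{-2})$, $\hat L_\eta=O(\eta^{4r_b})$, $z_K=O(\eta^{4r_b}\log(K+h))$ and $c_\eta=\Omega(\ell_\eta^{2r_b+1})$.*

The hypothesis on $\theta\alpha$ is not an addition: Condition 1 in Appendix C of [OK] requires $\theta\alpha>2$. We need neither their restriction on sums of stepsizes nor $K\ge k_0$.

**Two corrections.** The statement departs from the printed one in two places. Appendix D gives an example for each.

- The margin is printed as $(\sqrt A+\eta M/2)^{-2}$, and the policies can fall below this value. Our proof works with any valid lower bound on the played probabilities, so it also covers the printed value whenever that value is valid.
- The accompanying estimate $c_\eta=\Omega(\ell_\eta^2)$ is false in general. It plays no role in the Nash gap inequality.

**Corollary 3.3 (Sample complexity).** *Fix a game in which $P_{\pi_b}$ is irreducible and aperiodic. With the parameters given in Appendix C.2, `TBRVI` reaches $\mathbb E[\mathrm{NG}(\pi_{T,K})]\le\epsilon$ using $O(\epsilon^{-(8r_b+10)}\log(1/\epsilon))$ samples as $\epsilon\to0$.*

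**Comparison with state-of-the-art.** The exponent stated in [OK] is $24r_b+28$. Faster rates are known for other algorithms when hitting times are bounded over all policies (Cai et al., 2023; Zhang, 2026). Assumption 2.1 does not imply such a bound. Chen et al. (2024) obtain $\tilde O(\epsilon^{-8})$ for a softmax variant with explicit exploration. Their matrix-game bound for that variant keeps a term proportional to the stepsize ratio, which is the closest precedent for our lag term $\theta/c_\eta$.

## 4. Proof sketch

This section explains the steps and their origins. Appendices A to C contain the complete proofs.

### 4.1. Tsallis entropy

Besides $0\le\mathcal H\le4\sqrt A$, we use only a margin and a Lipschitz bound (Lemma A.1). Both properties were identified in [OK]. We state the second from $\ell_\infty$ to $\ell_1$, where it is the usual consequence of strong concavity.

### 4.2. Drift inequalities

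**Value functions.** As in Sayin et al. (2021) and Chen et al. (2023), we track $\|v^1_t+v^2_t\|_\infty$. Beyond this, it suffices to bound how far $v^i_t$ lies below $v^i_*$.

**Policy drift.** We track the sum of the two smoothed best-response payoffs, a simplified form of the Lyapunov function of Hofbauer and Hopkins (2005). Its one-step inequality is the "be the leader" step of online learning (Kalai and Vempala, 2005).

**Q-functions.** We add a small multiple of a hitting time to the weight of the squared error. This adapts the Poisson-equation correction of stochastic approximation (Benveniste et al., 1990). Hitting times also appear in the Q-learning analysis of Peng (2026). Since we need only an inequality, the worst-case hitting time serves for every policy, by the policy improvement argument of Howard (1960).

**Bias term.** The q-functions lag behind their targets by at most order $M\theta/c_\eta$. Under (3), the regularization bias absorbs this lag. The q-error bound can therefore be passed to the policies and values, and nothing has to be passed back.

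## 5. Conclusion

The Nash gap bound for `TBRVI` follows from one stochastic estimate and two pathwise lemmas. Mixing times are needed only to translate the result into the form given by [OK]. We do not claim that the exponent $8r_b+10$ is optimal.

## A. Supporting lemmas

### A.1. Tsallis entropy

**Lemma A.1 (Margins and Lipschitzness).** *The iterates satisfy $\|q^i_{t,k}\|_\infty\le M$, $\|v^i_t\|_\infty\le M$ and $\pi_{t,k}\in\Pi$. Moreover, for all $u,u'$,*

$$\|\mathrm{Ts}(u)-\mathrm{Ts}(u')\|_1\le\eta\|u-u'\|_\infty.$$

*Proof.* The bounds on $q$ and $v$ follow by induction, because the updates are convex combinations and $1+\gamma M=M$.

The maximizer $w=\mathrm{Ts}(u)$ has positive entries, since the square root has infinite slope at zero. The first-order condition says that

$$u_a+\frac{2}{\eta\sqrt{w_a}}\quad\text{does not depend on }a. \tag{4}$$

If $\|u\|_\infty\le M$, comparing $a$ with an action of weight at least $1/A$ gives $w_a^{-1/2}\le\sqrt A+\eta M$. Thus $w_a\ge\ell_\eta$. Each policy is a convex combination of such vectors and the uniform one, so $\pi_{t,k}\in\Pi$.

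For arbitrary $u,u'$, let $w=\mathrm{Ts}(u)$ and $w'=\mathrm{Ts}(u')$. Using (4), and then Cauchy–Schwarz with $\sum_a(w_a+w'_a)=2$,

$$\eta\langle u-u',w-w'\rangle=\sum_a\frac{2(w_a-w'_a)^2}{w_a\sqrt{w'_a}+w'_a\sqrt{w_a}}\ge\sum_a\frac{2(w_a-w'_a)^2}{w_a+w'_a}\ge\|w-w'\|_1^2.$$

The left side is at most $\eta\|u-u'\|_\infty\|w-w'\|_1$. ∎

### A.2. Markov chain tools

**Lemma A.2 (Visit rate).** *For each state $s$, there is a function $\tau:\mathcal S\to[0,D_\eta]$ such that, for all $\pi\in\Pi$ and $x\in\mathcal S$,*

$$\mathbb 1\{x=s\}\ge\mu_\eta\big(1+(P_\pi\tau)(x)-\tau(x)\big).$$

*Proof.* Write $\tau_\pi=\tau_\pi(\cdot,s)$. Choose $\bar\pi\in\Pi$ maximizing $\sum_y\tau_\pi(y)$, and set $\tau=\tau_{\bar\pi}$. Given $\pi$ and $x$, put $\zeta=1+(P_\pi\tau)(x)-\tau(x)$. Let $\pi'\in\Pi$ agree with $\pi$ at $x$ and with $\bar\pi$ elsewhere.

If $x=s$, then $\tau_{\pi'}=\tau$, so $\zeta$ is the mean return time to $s$ under $\pi'$. Kac's formula gives $\zeta\le1/\mu_\eta$.

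If $x\ne s$, let $N$ be the restriction of $P_{\pi'}$ to $\mathcal S\setminus\{s\}$. By irreducibility, $N^n\to0$. On $\mathcal S\setminus\{s\}$ we have

$$\tau_{\pi'}=1+N\tau_{\pi'},\qquad \tau=1+N\tau-\zeta\mathbb 1_x,$$

where $\mathbb 1_x$ is the indicator vector of $x$. Hence $\tau_{\pi'}-\tau=\zeta\sum_{n\ge0}N^n\mathbb 1_x$. The maximality of $\bar\pi$ forces $\zeta\le0$. ∎

### A.3. A recursion

**Lemma A.3.** *Let $f_k=C\sigma_k^j$ with $C>0$ and $j\in\{1,2\}$, and let $2/(k+h)\le\lambda_k\le1$. If $x_0\le f_0$ and $x_{k+1}\le(1-\lambda_k)x_k+\lambda_kf_k/2$ for $k<K$, then $x_k\le f_k$ for $k\le K$.*

*Proof.* We have $f_{k+1}/f_k\ge\frac{k+h}{k+h+1}\ge1-\frac1{k+h}$. By induction, $x_{k+1}\le(1-\lambda_k/2)f_k\le f_{k+1}$. ∎

## B. Sample complexity analysis

We prove Theorem 3.1 and assume its hypotheses throughout. The target of the q-function is

$$u^i_{t,k}(s)=\mathcal T^i(v^i_t)(s)\,\pi^{-i}_{t,k}(s).$$

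We also define $\pi_{t,K+1}$ by step 1 of the algorithm, although it is never played. By Lemma A.1, the entries of $\mathcal T^i(v^i_t)(s)$ lie in $[-M,M]$. Therefore

$$\|u^i_{t,k}\|_\infty\le M,\qquad\|u^i_{t,k+1}-u^i_{t,k}\|_\infty\le2M\beta_k. \tag{5}$$

### B.1. Outer loop

Define

$$d_t=\|v^1_t+v^2_t\|_\infty,\qquad L_t=\max_{i,s}\big(v^i_*(s)-v^i_t(s)\big),$$

$$W_t=\max_s\sum_i\max_au^i_{t,K}(s,a),\qquad Q_t=\sum_i\|q^i_{t,K}-u^i_{t,K}\|_\infty.$$

**Lemma B.1 (Value functions).** *On every sample path:*

1. $d_{t+1}\le\gamma d_t+Q_t$;
2. $L_{t+1}\le\gamma L_t+W_t+\gamma d_t+Q_t$;
3. $\mathrm{NG}(\pi_{t,K})\le2M(W_t+2\gamma L_t)$.

*Proof.* Write $\pi=\pi_{t,K}$ and fix $s$. Let

$$p^i=\pi^i(s)^\top u^i_{t,K}(s),\qquad m^i=\max_au^i_{t,K}(s,a),\qquad G^i=\max_a\big[\mathcal T^i(v^i_*)(s)\pi^{-i}(s)\big]_a-v^i_*(s).$$

The value update gives $\sum_i|v^i_{t+1}(s)-p^i|\le Q_t$, and (2) gives $|p^1+p^2|\le\gamma d_t$. This proves claim 1.

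Shapley's theorem gives $G^i\ge0$. Since $v^i_*\le v^i_t+L_t$, we obtain

$$v^i_*(s)\le v^i_*(s)+G^i\le m^i+\gamma L_t. \tag{6}$$

The two numbers $m^i-p^i$ are nonnegative and sum to at most $W_t+\gamma d_t$. Hence $v^i_{t+1}(s)\ge m^i-W_t-\gamma d_t-Q_t$. With (6), this proves claim 2.

Summing (6) over $i$ gives $G^1+G^2\le W_t+2\gamma L_t$. Each $G^i$ therefore obeys this bound, at every state. So for any $\tilde\pi^i$, the policy evaluation operator of $(\tilde\pi^i,\pi^{-i})$ maps $v^i_*$ to at most $v^i_*+W_t+2\gamma L_t$. Iterating this monotone operator yields

$$v^i_{(\tilde\pi^i,\pi^{-i})}\le v^i_*+M(W_t+2\gamma L_t).$$

Summing over $i$ and using (1) proves claim 3. ∎

### B.2. Inner loop

Fix an episode $t$ and drop this index from $q$, $u$, $v$ and $\pi$.

#### B.2.1. The policy update

**Lemma B.2 (Policy drift).** *Let $V_k=\max_s\sum_i\Phi(u^i_k(s))$ and $\omega=8\sqrt A/\eta$. On every sample path,*

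$$V_{k+1}\le(1-\beta_k)V_k+\beta_k\Big(\gamma d_t+\omega+\eta M\sum_i\|q^i_k-u^i_{k+1}\|_\infty\Big).$$

*Proof.* Fix $s$. Put $X^i=\mathcal T^i(v^i)(s)$, $\hat w^i=\mathrm{Ts}(q^i_k(s))$ and $w^i=\mathrm{Ts}(u^i_{k+1}(s))$. The policy update gives

$$u^i_{k+1}(s)=(1-\beta_k)u^i_k(s)+\beta_kX^i\hat w^{-i}.$$

Evaluating $\Phi(u^i_{k+1}(s))$ at its maximizer $w^i$,

$$\begin{aligned}
\Phi(u^i_{k+1}(s))&=(1-\beta_k)\Big[\langle w^i,u^i_k(s)\rangle+\frac{\mathcal H(w^i)}\eta\Big]+\beta_k\Big[\langle w^i,X^i\hat w^{-i}\rangle+\frac{\mathcal H(w^i)}\eta\Big]\\
&\le(1-\beta_k)\Phi(u^i_k(s))+\beta_k\Big[\langle\hat w^i,X^i\hat w^{-i}\rangle+M\|w^i-\hat w^i\|_1+\frac\omega2\Big].
\end{aligned}$$

Sum over $i$. Bound the bilinear terms by (2) and the norms by Lemma A.1, then maximize over $s$. ∎

#### B.2.2. The q-function update

**Lemma B.3 (Tracking).** *For $0\le k\le K$ and each player $i$,*

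$$\mathbb E\|q^i_k-u^i_{k+1}\|_\infty\le2M\sqrt{|\mathcal S|A}\;\sigma_k.$$

*Proof.* Write $c=c_\eta$ and $D=D_\eta$. Fix $(s,a)$ and set

$$e_k=\frac{q^i_k(s,a)-u^i_{k+1}(s,a)}{2M}\in[-1,1].$$

It suffices to prove $\mathbb E[e_k^2]\le\sigma_k^2$. The lemma then follows by summing over $(s,a)$ and applying Jensen's inequality.

*One step.* Let $\mathcal F_k$ be the whole history up to $s_k$, before the actions of step $k$. Both $\pi_{k+1}$ and $e_k$ are $\mathcal F_k$-measurable. The entry $(s,a)$ is updated with conditional probability $p_k=\mathbb 1\{s_k=s\}\,\pi^i_{k+1}(a|s)$. Given that it is updated, the sample $\mathcal R^i+\gamma v^i(s_{k+1})$ has conditional mean $u^i_{k+1}(s,a)$, because the opponent draws its action independently.

Thus the q-update changes $e_k$ by at most $\alpha_k$ in absolute value, with conditional mean $-\alpha_kp_ke_k$. By (5), the moving target changes it by at most $\theta\alpha_k$. Since $\theta\le1$, we get $|e_{k+1}-e_k|\le2\alpha_k$ and

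$$\mathbb E[e_{k+1}^2\mid\mathcal F_k]\le(1-2\alpha_kp_k)e_k^2+2\theta\alpha_k|e_k|+4\alpha_k^2. \tag{7}$$

*The visit rate.* Take $\tau$ from Lemma A.2. Since $\pi_{k+1}\in\Pi$,

$$p_k\ge\ell_\eta\mathbb 1\{s_k=s\}\ge c\;\mathbb E[1+\tau(s_{k+1})-\tau(s_k)\mid\mathcal F_k].$$

Let $y_k=\mathbb E[e_k^2]$ and $g_k=\mathbb E[e_k^2\tau(s_k)]\in[0,D]$. Since $|e_{k+1}^2-e_k^2|\le4\alpha_k$,

$$\mathbb E[e_k^2\tau(s_{k+1})]\ge g_{k+1}-4D\alpha_k.$$

Take expectations in (7), and insert these two bounds together with $2\theta|e_k|\le ce_k^2+\theta^2/c$. This gives

$$y_{k+1}\le(1-c\alpha_k)y_k+2c\alpha_k(g_k-g_{k+1})+\frac{\alpha_k\theta^2}c+(4+8cD)\alpha_k^2.$$

*The recursion.* Set $Y_k=y_k+2c\alpha_kg_k$. Using $\alpha_{k+1}\le\alpha_k$ and $2c^2g_k\le2cD$,

$$Y_{k+1}\le(1-c\alpha_k)Y_k+\frac{\alpha_k\theta^2}c+(4+10cD)\alpha_k^2\le(1-c\alpha_k)Y_k+\frac{c\alpha_k\sigma_k^2}2.$$

Also $Y_0\le1+2D\alpha_0\le\sigma_0^2$ and $c\alpha\ge\theta\alpha\ge2$. Lemma A.3 with $\lambda_k=c\alpha_k$ gives $y_k\le Y_k\le\sigma_k^2$. ∎

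### B.3. Proof of Theorem 3.1

Put $f_k=8\eta M^2\sqrt{|\mathcal S|A}\,\sigma_k$ and $\delta=f_K$.

**Q-functions.** Lemma B.3, (5) and $\beta_K\le\theta\le\sigma_K$ give

$$\mathbb E[Q_t]\le8M\sqrt{|\mathcal S|A}\,\sigma_K\le\delta/M.$$

Since $d_0=0$, Lemma B.1(1) gives $\mathbb E[d_t]\le\delta$ for all $t$.

**Policies.** In episode $t$, let $x_k=\mathbb E[V_k-\gamma d_t]-\omega$. Lemmas B.2 and B.3 give

$$x_{k+1}\le(1-\beta_k)x_k+\beta_kf_k/2.$$

We have $x_0\le2M\le f_0$, because $\eta\ge1$ and $\sigma_0\ge1$. Lemma A.3 with $\lambda_k=\beta_k$ yields $x_K\le\delta$. Since $\Phi(u)\ge\max_au_a$, we have $W_t\le V_K$. Hence $\mathbb E[W_t]\le\omega+2\delta$.

**Values.** Lemma B.1(2) now gives $\mathbb E[L_{t+1}]\le\gamma\,\mathbb E[L_t]+\omega+4\delta$. Since $L_0\le M$,

$$\mathbb E[L_T]\le M(\gamma^T+\omega+4\delta).$$

Finally, Lemma B.1(3) and $2M+4\gamma M^2\le4M^2$ give

$$\mathbb E[\mathrm{NG}(\pi_{T,K})]\le4M^2\big(\gamma^{T+1}+\omega+4\delta\big).$$

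Substituting $\omega$ and $\delta$ proves the theorem. ∎

## C. Proofs of the consequences

### C.1. Proof of Theorem 3.2

If $\eta<1$, the last term of the claimed bound exceeds $2M$, and (1) suffices. Let $\eta\ge1$. Condition (3) implies

$$\frac\theta{c_\eta}\le\frac1{6272\,\eta^3M^2|\mathcal S|A}, \tag{8}$$

so Theorem 3.1 applies. Its first term is at most the first term of Theorem 3.2.

By (8), $\beta_K\le\mu_\eta/2$. Hence $P_\pi^{z_K}(x,s)\ge\mu_\eta/2$ for all $\pi\in\Pi$ and all $x,s$. Considering successive blocks of $z_K$ steps gives $D_\eta\le2z_K/\mu_\eta\le2z_K/c_\eta$. Since $h\le\alpha/\alpha_{k_0}$, it follows that

$$\sigma_K\le\frac{\sqrt2\,\theta}{c_\eta}+\sqrt{\frac{61\,\alpha z_K}{c_\eta\alpha_{k_0}K}}.$$

Using (8), its consequence $\eta/\sqrt{c_\eta}\le1/\theta$, and $128\sqrt{61}<1000$, we obtain

$$128\,\eta M^4\sqrt{|\mathcal S|A}\,\sigma_K\le\frac{M^2}\eta+\frac{1000M^4}\theta\sqrt{\frac{|\mathcal S|A\,z_K\,\alpha}{\alpha_{k_0}K}}.$$

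The first summand raises the bias constant from 32 to at most 33. The second is at most the middle term of Theorem 3.2, because $M$, $|\mathcal S|$, $A$, $z_K$, $\hat L_\eta$ and $1/\alpha_{k_0}$ are all at least 1. This proves the inequality.

The orders of $\ell_\eta$ and $\hat L_\eta$ follow from their definitions. For the others, put

$$\kappa=\ell_\eta^{2r_b}\min_{x,s}P_{\pi_b}^{r_b}(x,s)=\Theta(\eta^{-4r_b}).$$

For $\pi\in\Pi$, every entry of $P_\pi^{r_b}$ is at least $\kappa$. Therefore

$$c_\eta\ge\kappa\ell_\eta,\qquad D_\eta\le r_b/\kappa. \tag{9}$$

Two copies of the chain can also be coupled with probability at least $\kappa$ in each block of $r_b$ steps. The distance to stationarity after $n$ blocks is thus at most $(1-\kappa)^n$. Since $1/\beta_K\le K+h$, the bound on $z_K$ follows. ∎

### C.2. Proof of Corollary 3.3

For $\eta\ge1$, choose

$$\theta=\kappa\ell_\eta/\eta^2,\qquad\alpha=2/\theta,\qquad h=2\alpha,\qquad T=\lceil M\log\eta\rceil,\qquad K\ge\eta^{8r_b+10}.$$

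By (9), $\theta/c_\eta\le\eta^{-2}$, so Theorem 3.1 applies. We have $\alpha=O(\eta^{4r_b+4})$ and $D_\eta+1/c_\eta=O(\eta^{4r_b+2})$. Hence

$$\sigma_K^2=O\big(\eta^{-4}+\eta^{8r_b+6}/K\big)=O(\eta^{-4}).$$

Also $\gamma^T\le1/\eta$, so the expected Nash gap is $O(1/\eta)$. Take $\eta=\Theta(1/\epsilon)$ and the smallest admissible $K$. The algorithm then uses $(T+1)K=O(\epsilon^{-(8r_b+10)}\log(1/\epsilon))$ samples. The episode length $K=\eta^{24r_b+28}$ chosen in [OK] is admissible as well. ∎

## D. The two corrections: illustrating examples

**Margin.** Take one state. Give player 1 two actions with rewards $+1$ and $-1$, and give player 2 a single action. In the first episode, the q-values of player 1 tend almost surely to $+1$ and $-1$ as $k\to\infty$. By (4), the probability of the worse action tends to a limit of at most $(1+\eta)^{-2}$. For $\gamma<1/2$ and large $\eta$, this is below the printed margin $(\sqrt2+\eta M/2)^{-2}$.

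The printed margin is valid when $\mathcal R^1\in[0,1]$, since a player's q-values then differ by at most $M$.

**Visit rate.** Take two states and two actions per player. The next state is 2 if both players choose their first action, and 1 otherwise. Uniform play is irreducible and aperiodic, with $r_b=1$. If both first actions have probability $\ell_\eta$ at both states, then $\mu_\pi(2)=\ell_\eta^2$. Thus $c_\eta\le\ell_\eta^3$, which rules out $c_\eta=\Omega(\ell_\eta^2)$ and matches the exponent $2r_b+1$ in Theorem 3.2.
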